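\documentclass[11pt,a4paper]{amsart}
\usepackage{geometry}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pg}{\widetilde\nabla}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title[A short convergence proof for OESOM]{A short convergence proof for the orthant-based method with enriched Hessian information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49M15, 65K05, 90C53}

\begin{abstract}
We give a short proof of the convergence theorem of De los Reyes, Loayza and Merino for their orthant-wise enriched second-order method for $\ell_1$--regularized problems. Adding one explicit term to the objective yields a function that decreases at each step by a multiple of the squared pseudo--gradient, and convergence of the iterates follows from a telescoping sum. The hypotheses are those of the original proof. Two of them, a large Huber parameter and a sign condition on the steps, are missing from the original statement, and an example shows that the theorem is false if either is omitted. The proof gives an explicit threshold for the Huber parameter and covers every Armijo constant in $(0,1]$.
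\end{abstract}

\maketitle

\section{Introduction}

Orthant-based methods minimize the sum of a smooth function and an $\ell_1$--penalty by choosing an orthant, taking a Newton-type step and projecting the result back onto that orthant. They go back to Andrew and Gao \cite{AG}. The difficulty in their analysis is that a projected Newton step need not decrease the objective. It is usually dealt with by modifying the iteration, as in the projected Newton method of Bertsekas \cite{Be} and in the $\ell_1$--methods of \cite{GY,WX}.

De los Reyes, Loayza and Merino \cite{DLM} proposed a method, called OESOM, in which the second derivative of a Huber regularization of the $\ell_1$--norm, with parameter $\gamma$, is added to the Newton matrix. Their main result \cite[Theorem~2]{DLM} is that, under the Kurdyka--\L ojasiewicz property, the whole sequence of iterates converges to a critical point. Its proof passes through an identity for the $\ell_1$--norm, an asymptotic estimate of the projected direction, a descent theorem based on a Taylor expansion, and a lemma on four sequences taken from \cite{CPR}. The extension to composite penalties in \cite{DM} follows the same plan, and we know of no other proof. Both papers rely on a sufficient decrease of the objective itself, which can fail when a small component is set to zero (Remark~\ref{r:gap}).

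In this paper those four auxiliary results are replaced by a single inequality. The projection can only do harm in a component that the negative gradient pushes towards zero, and the harm is controlled by the square of the corresponding gradient entry. We therefore add a small multiple of these squares to the objective. When a component is set to zero its square disappears, and this pays for the projection. The components in question are essentially those singled out in \cite{Be}. Applying the \L ojasiewicz argument to a perturbed energy is a known device for inertial systems and algorithms \cite{HJ,OCBP}, and our final summation is the standard one \cite{AMA,AB}. What appears to be new is the choice of the perturbation and its descent inequality.

The hypotheses need a comment. The statement of \cite[Theorem~2]{DLM} lists four assumptions. Its proof also takes $\gamma$ sufficiently large and uses steps to which \cite[Theorem~1]{DLM} applies, that is, steps satisfying the sign condition \cite[(19)]{DLM}. We prove the theorem under these same hypotheses. It cannot be proved from the four assumptions alone: if either of the two further conditions is dropped, the method may cycle.

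Section~\ref{s:method} recalls the method. Section~\ref{s:conv} contains the complete convergence proof. Section~\ref{s:cycle}, on which that proof does not depend, presents the cycling example.

\subsection{Problem formulation}
Given $f:\reals^m\to\reals$ and $\beta>0$, the problem under study is
\begin{equation}\label{eq:P}
\min_{x\in\reals^m}\ \varphi(x):=f(x)+\beta\norm{x}_1. \tag{\bf P}
\end{equation}
We write $\norm{\cdot}$ for the Euclidean norm and $v_K$ for the subvector of $v$ with indices in $K$. The assumptions are numbered as in \cite{DLM}.

\begin{assumption}\label{a:f}
The function $f$ is differentiable, $\nabla f$ is Lipschitz continuous with constant $L$, and $\varphi$ is coercive.
\end{assumption}

Put $\partial\varphi(x):=\nabla f(x)+\partial(\beta\norm{\cdot}_1)(x)$, and call $\bar x$ \emph{critical} if $0\in\partial\varphi(\bar x)$. The graph of $\partial\varphi$ is closed, since $\nabla f$ is continuous and the subgradient inequality for $\beta\norm{\cdot}_1$ passes to the limit.

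\section{The orthant-wise enriched method}\label{s:method}

At a point $x$, the orthant direction $z(x)$ and the pseudo--gradient $\pg\varphi(x)$ have the components
\begin{align*}
z_i(x)&=\begin{cases}
\sign(x_i)&\text{if }x_i\neq0,\\
-\sign(\nabla_if(x))&\text{if }x_i=0\text{ and }|\nabla_if(x)|>\beta,\\
0&\text{otherwise},
\end{cases}\\
\pg_i\varphi(x)&=\begin{cases}
\nabla_if(x)+\beta z_i(x)&\text{if }z_i(x)\neq0,\\
0&\text{if }z_i(x)=0,
\end{cases}
\end{align*}
where $\sign(0)=0$. In particular $\pg\varphi(x)\in\partial\varphi(x)$. The projection $\mathcal P_x$ is given by $\mathcal P_x(y)_i=y_i$ if $\sign(y_i)=z_i(x)$, and $\mathcal P_x(y)_i=0$ otherwise.

Fix $\gamma>0$. At the iterate $x^k$, write $g^k:=\pg\varphi(x^k)$, and let $\Gamma^k$ be the diagonal matrix with $\Gamma^k_{ii}=\gamma$ if $|x^k_i|\le1/\gamma$ and $\Gamma^k_{ii}=0$ otherwise. Let $B^k$ be the Hessian of $f$ at $x^k$ or a symmetric approximation of it. One step of the method reads
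\begin{equation}\label{eq:step}
(B^k+\beta\Gamma^k)\,d^k=-g^k,\qquad x^{k+1}=\mathcal P_{x^k}(x^k+s_kd^k).
\end{equation}
The step size $s_k$ is subject to the line-search rule
\begin{equation}\label{eq:ls}
\varphi(x^{k+1})\le\varphi(x^k)+\sigma\,(g^k)^\top(x^{k+1}-x^k)
\end{equation}
with a fixed $\sigma\in(0,1]$. The rule in \cite{DLM} is the case $\sigma=1$; the other values require no extra work.

\begin{assumption}\label{a:s}
There is $\hat s>0$ such that, for all $k$, the step size satisfies \eqref{eq:ls} and $\hat s\le s_k\le1$.
\end{assumption}

\begin{algorithm}
\caption{OESOM \cite{DLM}}\label{alg}
\begin{algorithmic}[1]
\State Choose $x^0\in\reals^m$.
\For{$k=0,1,2,\dots$}
\State Form $g^k$, $\Gamma^k$ and $B^k$, and solve the system in \eqref{eq:step} for $d^k$.
\State Select $s_k$ subject to \eqref{eq:ls} and set $x^{k+1}=\mathcal P_{x^k}(x^k+s_kd^k)$.
\EndFor
\end{algorithmic}
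\end{algorithm}

\section{Convergence analysis}\label{s:conv}

We first prove the descent inequality and then deduce the convergence of the iterates.

\begin{assumption}\label{a:B}
The eigenvalues of all the symmetric matrices $B^k$ lie in an interval $[\hat c,\hat C]$ with $\hat c>0$.
\end{assumption}

The two further conditions mentioned in the introduction are the sign condition \cite[(19)]{DLM},
\begin{equation}\label{eq:sign}
\sign(x^k_i+s_kd^k_i)=\sign(x^k_i)\qquad\text{for all $k$ and $i$ with }|x^k_i|\ge1/\gamma,
\end{equation}
and the requirement that $\gamma$ be sufficiently large, which we make explicit as
\begin{equation}\label{eq:gamma}
\beta\gamma\ge\hat C+20L^2/\hat c .
\end{equation}

Our merit function is
\[
\Phi(x):=\varphi(x)+\frac{\sigma}{2\beta\gamma}\,\norm{w(x)}^2,
\qquad\text{where}\quad
w_i(x):=\max\{0,\ z_i(x)\,\pg_i\varphi(x)\}.
\]
The definitions give $\norm{w(x)}\le\norm{\pg\varphi(x)}$ and
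\begin{equation}\label{eq:w}
w_i(x)=\max\{0,\ z_i(x)\nabla_if(x)+\beta\}\ \text{ if }z_i(x)\ne0,
\qquad w_i(x)=0\ \text{ if }x_i=0 .
\end{equation}

\begin{proposition}\label{p:descent}
Let Assumptions~\ref{a:f}--\ref{a:B} and conditions \eqref{eq:sign}, \eqref{eq:gamma} hold. Then, for all $k$,
\begin{equation}\label{eq:descent}
\Phi(x^{k+1})\le\Phi(x^k)-\mu\,\norm{g^k}^2,
\qquad\text{where}\quad \mu:=\frac{\sigma\hat s}{4(\hat C+\beta\gamma)} .
\end{equation}
\end{proposition}

\begin{proof}
We omit the index $k$ and write $x^+=x^{k+1}$, $z=z(x)$, $w=w(x)$ and $w^+=w(x^+)$. Set
\[
\lambda:=\beta\gamma,\qquad q:=-g^\top d=d^\top(B+\beta\Gamma)d,\qquad K:=\{i:\ x^+_i=0\}.
\]
By \eqref{eq:sign}, $\Gamma_{ii}=\gamma$ for $i\in K$. Also, the eigenvalues of $B+\beta\Gamma$ lie in $[\hat c,\hat C+\lambda]$. Hence
\begin{equation}\label{eq:q}
\hat c\,\norm{d}^2+\lambda\norm{d_K}^2\le q,\qquad \norm{g}^2\le(\hat C+\lambda)\,q .
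\end{equation}
For $i\notin K$ we have $x_i^+=x_i+sd_i$ and $z_i(x^+)=z_i\neq0$. For $i\in K$, the definition of $\mathcal P_x$ and the identity $z_ix_i=|x_i|$ give
\begin{equation}\label{eq:K}
0\le-z_i(x_i+sd_i)\le s|d_i|-|x_i| .
\end{equation}
In both cases $|x^+_i-x_i|\le s|d_i|$, so that $\norm{x^+-x}\le s\norm{d}$.

\smallskip
\emph{The change in $\varphi$.} Since $g_i=z_i^2g_i$ and $z_ig_i\le w_i$, it follows from \eqref{eq:K} that $-g_i(x_i+sd_i)\le s\,w_i|d_i|$ for $i\in K$. Therefore
\[
g^\top(x^+-x)=-sq-\sum_{i\in K}g_i(x_i+sd_i)
\le-sq+\frac{s\lambda}{2}\norm{d_K}^2+\frac{s}{2\lambda}\norm{w_K}^2 .
\]
With \eqref{eq:ls}, \eqref{eq:q} and $s\le1$ this yields
\begin{equation}\label{eq:A}
\varphi(x^+)-\varphi(x)\le-\frac{\sigma s}{2}\,q+\frac{\sigma}{2\lambda}\norm{w_K}^2 .
\end{equation}

\smallskip
\emph{The change in $w$.} By \eqref{eq:w}, $w_i^+=0$ for $i\in K$, and $|w^+_i-w_i|\le|\nabla_if(x^+)-\nabla_if(x)|$ for $i\notin K$. Thus $\norm{w^+}\le\norm{w_{K^c}}+Ls\norm{d}$. Squaring, and using $\norm{w_{K^c}}\le\norm{g}$ and $s\le1$, we obtain
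\begin{equation}\label{eq:B}
\begin{aligned}
\norm{w^+}^2-\norm{w}^2+\norm{w_K}^2
&\le s\bigl(2L\norm{g}\,\norm{d}+L^2\norm{d}^2\bigr)\\
&\le s\bigl(\tfrac14\norm{g}^2+5L^2\norm{d}^2\bigr)\le\frac{s\lambda}{2}\,q ,
\end{aligned}
\end{equation}
where the last inequality follows from \eqref{eq:q} and \eqref{eq:gamma}.

\smallskip
Add $\sigma/(2\lambda)$ times \eqref{eq:B} to \eqref{eq:A}. The terms in $w_K$ cancel and leave $\Phi(x^+)-\Phi(x)\le-\sigma sq/4$. Now \eqref{eq:descent} follows from \eqref{eq:q} and $s\ge\hat s$.
\end{proof}

The last assumption is the Kurdyka--\L ojasiewicz property, in the form used in \cite{CPR,DLM}.

\begin{assumption}\label{a:KL}
For each $\xi\in\reals$ and each bounded set $E\subset\reals^m$ there are $\kappa,\zeta>0$ and $\theta\in[0,1)$ such that
\begin{equation}\label{eq:KL}
\kappa\,|\varphi(x)-\xi|^\theta\le\norm{v}\qquad\text{for all }v\in\partial\varphi(x),
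\end{equation}
whenever $x\in E$ and $|\varphi(x)-\xi|\le\zeta$. Here $0^0=0$.
\end{assumption}

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:f}--\ref{a:KL} and conditions \eqref{eq:sign}, \eqref{eq:gamma} hold. Then the iterates of Algorithm~\ref{alg} satisfy $\sum_k\norm{x^{k+1}-x^k}<\infty$ and converge to a point $\bar x$ with
\[
0\in\nabla f(\bar x)+\partial(\beta\norm{\cdot}_1)(\bar x).
\]
\end{theorem}

\begin{proof}
Since $\Phi\ge\varphi$ and $\varphi$ is continuous and coercive, \eqref{eq:descent} shows that $(x^k)$ is bounded, that $\Phi(x^k)$ decreases to a finite limit $\xi$, and that $g^k\to0$. Moreover,
\begin{equation}\label{eq:close}
0\le\Phi(x^k)-\varphi(x^k)\le\frac{\sigma}{2\beta\gamma}\norm{g^k}^2 ,
\end{equation}
so $\varphi(x^k)\to\xi$. By Assumption~\ref{a:KL}, $\kappa|\varphi(x^k)-\xi|^\theta\le\norm{g^k}$ for all large $k$. This remains true if $\theta$ is increased, so we may take $\theta\in[\frac12,1)$. Put $r_k:=\Phi(x^k)-\xi\ge0$. From \eqref{eq:close} and $2\theta\ge1$ we get a constant $C>0$ such that, for all large $k$,
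\[
r_k^\theta\le|\varphi(x^k)-\xi|^\theta+\Bigl(\frac{\sigma}{2\beta\gamma}\Bigr)^{\theta}\norm{g^k}^{2\theta}\le C\norm{g^k}.
\]
For these $k$, the concavity of $t\mapsto t^{1-\theta}$ and \eqref{eq:descent} give
\[
r_k^{1-\theta}-r_{k+1}^{1-\theta}\ge(1-\theta)\,\frac{r_k-r_{k+1}}{r_k^{\theta}}\ge\frac{(1-\theta)\mu}{C}\,\norm{g^k}
\]
if $r_k>0$. If $r_k=0$, both outer members vanish by \eqref{eq:descent}. Summing over $k$ we find $\sum_k\norm{g^k}<\infty$.

As $\norm{x^{k+1}-x^k}\le\norm{d^k}\le\norm{g^k}/\hat c$, the steps are summable as well, and $x^k$ converges to some $\bar x$. Finally, $g^k\in\partial\varphi(x^k)$ and $g^k\to0$, so $0\in\partial\varphi(\bar x)$ by closedness of the graph.
\end{proof}

\begin{remark}\label{r:gap}
The function $\Phi$ cannot be replaced by $\varphi$ in Proposition~\ref{p:descent}, however large $\gamma$ is. Take $m=1$, $f=0$, $B=1$, $s=1$ and $0<x<\beta/(1+\beta\gamma)$. Then \eqref{eq:ls} and \eqref{eq:sign} hold and $x^+=0$. The objective decreases by $\beta x$, which is arbitrarily small, while $g=\beta$ and $d=-\beta/(1+\beta\gamma)$ do not depend on $x$. The same example forces $C\ge\gamma$ in the bound $|d_j|\le(C/\gamma)\norm{d}$ of \cite[(14)]{DLM}, whereas the derivation of the decrease estimate \cite[(38)]{DLM} treats that constant as independent of $\gamma$. The proof above therefore also closes a gap in the original argument.
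\end{remark}

\section{Necessity of the two conditions}\label{s:cycle}

We now show that neither the sign condition nor a lower bound on $\gamma$ can be removed from Theorem~\ref{t:main}. The example uses exact Hessians, full steps and the line-search rule of \cite{DLM}.

To check Assumption~\ref{a:KL} we use the nonsmooth \L ojasiewicz inequality \cite[Theorem~3.1]{BDL}. For a semialgebraic $\varphi$ of the form \eqref{eq:P} with $f\in C^1$, it says that every critical point $a$ has a neighbourhood on which \eqref{eq:KL} holds with $\xi=\varphi(a)$, for some $\kappa>0$ and $\theta\in[0,1)$. The same is true at noncritical points, because $\partial\varphi$ has closed graph. Given $E$ and $\xi$, finitely many such open neighbourhoods cover the compact set $\overline E\cap\{\varphi=\xi\}$, and they also cover $\overline E\cap\{|\varphi-\xi|\le\zeta\}$ if $\zeta\in(0,1]$ is small. Taking the smallest $\kappa$ and the largest $\theta$, we see that $\varphi$ satisfies Assumption~\ref{a:KL}.

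\begin{proposition}\label{p:cycle}
Let $m=2$, $\beta=3$ and $\sigma=1$. There exist $f\in C^2(\reals^2)$ and $x^0$ such that, with $B^k=\nabla^2f(x^k)$ and $s_k=1$, Assumptions~\ref{a:f}--\ref{a:KL} hold in both of the following cases.
\begin{enumerate}
\item[(i)] For $\gamma=1/3$, condition \eqref{eq:sign} holds and the iterates form a cycle of length two.
\item[(ii)] For every $\gamma>1$, the iterates form a cycle of length three.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $H=\left(\begin{smallmatrix}1&10\\10&101\end{smallmatrix}\right)$, which is positive definite. For $j=0,1,2$, let $Q_j$ be the quadratic polynomial with the following data at the point $p^j$:
\[
\begin{array}{c|c|c|c}
\text{point}&\text{value}&\text{gradient}&\text{Hessian}\\ \hline
p^0=(0,5)&10&(-4,1)&I\\
p^1=(2,4)&-10&(30,99)&H\\
p^2=(4,4)&-10&(10,99)&H
\end{array}
\]
With $Q(x)=\frac12\norm{x-p^2}^2$ and $\chi(y)=\max\{0,1-\norm{y}^4\}^3$, define
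\[
F(x)=Q(x)+\sum_{j=0}^2\chi(x-p^j)\bigl(Q_j(x)-Q(x)\bigr),\qquad f(x)=F(x)-3(x_1+x_2).
\]
The function $F$ is $C^2$ and semialgebraic, has the tabulated data at each $p^j$, and equals $Q$ outside the unit discs centred at these points. Moreover $\varphi\ge F$, with equality on the nonnegative quadrant. Hence Assumptions~\ref{a:f} and~\ref{a:KL} hold.

Start at $x^0=p^0$, where $\nabla_1f=-7<-\beta$. At every point visited below, $z=(1,1)$, $g=\nabla F$ and $B\in\{I,H\}$, so Assumption~\ref{a:B} holds. For $\gamma=1/3$ the steps are
\[
\begin{array}{c|c|c|c|c|c}
x&\beta\Gamma&d&x^+&\varphi(x^+)-\varphi(x)&g^\top(x^+-x)\\ \hline
p^0&\diag(1,0)&(2,-1)&p^1&-20&-9\\
p^1&\diag(1,0)&(-20,1)&p^0&20&39
\end{array}
\]
Only the second component reaches $1/\gamma=3$, and it keeps its sign. Thus \eqref{eq:sign} holds.

For $\gamma>1$ put $t=4/(1+3\gamma)$. Then $1/\gamma<t<1$, so $F=Q$ near $(t,4)$, and the steps are
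\[
\begin{array}{c|c|c|c|c|c}
x&\beta\Gamma&d&x^+&\varphi(x^+)-\varphi(x)&g^\top(x^+-x)\\ \hline
p^0&\diag(3\gamma,0)&(t,-1)&(t,4)&t^2/2-4t-2&-4t-1\\
(t,4)&0&(4-t,0)&p^2&-10-(4-t)^2/2&-(4-t)^2\\
p^2&0&(-20,1)&p^0&20&59
\end{array}
\]
In every row of both tables the fifth entry is at most the sixth. So the full step satisfies \eqref{eq:ls} with $\sigma=1$, and Assumption~\ref{a:s} holds with $\hat s=1$.
\end{proof}

\section{Conclusions}
The convergence of OESOM rests on one cancellation. The Huber term limits the loss caused by the projection to $\sigma\norm{w_K}^2/(2\beta\gamma)$, and the merit function $\Phi$ sheds exactly this amount when the components in $K$ are set to zero. The resulting threshold \eqref{eq:gamma} does not involve the dimension, the starting point, the step sizes, the Armijo constant or the Kurdyka--\L ojasiewicz constants. As in \cite{DLM}, the lower bound on the step sizes remains an assumption.

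\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim. 16 (2005), 531--547.

\bibitem{AG} G. Andrew and J. Gao, \emph{Scalable training of $L_1$-regularized log-linear models}, Proc. 24th International Conference on Machine Learning (2007), 33--40.

\bibitem{AB} H. Attouch and J. Bolte, \emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Math. Program. 116 (2009), 5--16.

\bibitem{Be} D. P. Bertsekas, \emph{Projected Newton methods for optimization problems with simple constraints}, SIAM J. Control Optim. 20 (1982), 221--246.

\bibitem{BDL} J. Bolte, A. Daniilidis and A. Lewis, \emph{The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems}, SIAM J. Optim. 17 (2007), 1205--1223.

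\bibitem{CPR} E. Chouzenoux, J.-C. Pesquet and A. Repetti, \emph{Variable metric forward--backward algorithm for minimizing the sum of a differentiable function and a convex function}, J. Optim. Theory Appl. 162 (2014), 107--132.

\bibitem{DLM} J. C. De los Reyes, E. Loayza and P. Merino, \emph{Second-order orthant-based methods with enriched Hessian information for sparse $\ell_1$-optimization}, arXiv:1407.1096. Statement and equation numbers refer to the arXiv text.

\bibitem{DM} J. C. De los Reyes and P. Merino, \emph{An enriched second-order method for nonconvex composite sparse optimization problems}, arXiv:2009.01878.

\bibitem{GY} P. Gong and J. Ye, \emph{A modified orthant-wise limited memory quasi-Newton method with convergence analysis}, Proc. 32nd International Conference on Machine Learning, PMLR 37 (2015), 276--284.

\bibitem{HJ} A. Haraux and M. A. Jendoubi, \emph{Convergence of solutions of second-order gradient-like systems with analytic nonlinearities}, J. Differential Equations 144 (1998), 313--320.

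\bibitem{OCBP} P. Ochs, Y. Chen, T. Brox and T. Pock, \emph{iPiano: inertial proximal algorithm for nonconvex optimization}, SIAM J. Imaging Sci. 7 (2014), 1388--1419.

\bibitem{WX} H. Wu and Y. Xie, \emph{On the resolution of $\ell_1$-norm minimization via a two-metric adaptive projection method}, arXiv:2504.12260.

\end{thebibliography}
\end{document}
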